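\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L^1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Dir}{\boldsymbol\delta}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Path regularity of fully coupled McKean--Vlasov FBSDEs\\ with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
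We prove path regularity of order $1/2$ in $L^p$, $p\ge2$, for McKean--Vlasov
forward-backward SDEs with common noise. The coefficients are Lipschitz and may depend on
$(X,Y,Z)$ and its conditional law. The diffusion coefficient may degenerate, and is
$1/2$-H\"older (more generally, of finite $2$-variation) in time. We assume a second-moment
bound, a decoupling field that is Lipschitz in the state and the measure, and $L_vL_z<1$.
Here $L_v$ is the $L^2$-Lipschitz constant of the field, and $L_z$ is that of the diffusion
coefficient in $Z$. The estimate needs only $p$ moments of the initial condition, and it can
fail when $L_vL_z=1$. For systems satisfying a generalized monotonicity condition it holds on
any time horizon, without a smallness condition.

\section{Introduction}

This paper concerns the time regularity of solutions to McKean--Vlasov forward-backward
stochastic differential equations (MV-FBSDEs) with common noise. Let $T>0$, and let
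$(\Omega,\mathcal F,\Pb)$ be the completed product of two probability spaces $\Omega^0$ and
$\Omega^1$. The first carries a Brownian motion $B$ of dimension $d_0\ge0$, the common noise.
The second carries a Brownian motion $W$ of dimension $d\ge1$ and an independent
$\sigma$-algebra $\mathcal F_0$. Put $\bar W=(W,B)$ and $q=d+d_0$, and let $(\mathcal F_t)$ be
the augmented filtration generated by $\mathcal F_0$ and $\bar W$. We write $\cL(U)$ for the
law of $U(\omega^0,\cdot)$, that is, the conditional law of $U$ given the common noise. For
$\Theta=(X,Y,Z)$ with values in $E=\R^n\times\R^m\times\R^{m\times q}$, consider
\begin{equation}\label{eq:main}
\begin{aligned}
dX_t&=b(t,\Theta_t,\cL(\Theta_t))\,dt+\sigma(t,\Theta_t,\cL(\Theta_t))\,d\bar W_t,
&X_0&=\xi_0,\\
dY_t&=-f(t,\Theta_t,\cL(\Theta_t))\,dt+Z_t\,d\bar W_t,
&Y_T&=g(X_T,\cL(X_T)).
\end{aligned}
\end{equation}
These are the Pontryagin systems of mean field games and mean field control problems with
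aggregate shocks \cite{ARY,CD2}. The diffusion coefficient depends on $Z$ when the volatility
is controlled \cite{BH,JT}.

Our aim is the estimate
\begin{equation}\label{eq:goal}
\E\bigg[\bigg(\sum_{l}\int_{s_l}^{s_{l+1}}
\big(|Z_r-Z_{s_l}|^2+|Z_r-Z_{s_{l+1}}|^2\big)\,dr\bigg)^{p/2}\bigg]^{1/p}
\le C_{(p)}(1+\|\xi_0\|_{L^p})\,|\pi|^{1/2}
\end{equation}
for all $p\ge2$ and all partitions $\pi=\{0=s_0<\dots<s_J=T\}$ with mesh $|\pi|$. Estimates of
this kind determine the convergence rates of time-stepping schemes. For classical FBSDEs they
go back to J.~Zhang \cite{Z04}; see also \cite{BZ,IdR,LRS}.

The closest earlier result is that of Reisinger, Stockinger and Y.~Zhang
\cite[Theorem 2.1]{RSZ}. They treat equations without common noise that have a Lipschitz
decoupling field. Their regularity estimate for $Z$ requires that $b$ involve $Z$ only through
its law, and that $\sigma$ involve neither $Z$ nor its law. It has the sum over $l$ outside the
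power $p/2$, and it needs $p+\varepsilon$ moments of $\xi_0$. Later work includes applications
to mean field control \cite{RSTZ}, a coupling approach to FBSDEs whose diffusion is affine in
$Z$ \cite{Zhou}, and Euler rates for fully coupled FBSDEs under a global contraction condition
\cite{XZ}. To our knowledge, \eqref{eq:goal} has not been proved for Lipschitz equations with
common noise, even in the decoupled case.

Theorem \ref{thm:main} proves \eqref{eq:goal} for the full system \eqref{eq:main}. It assumes
Lipschitz coefficients, finite $2$-variation of $\sigma$ in time, a second-moment bound, and a
Lipschitz decoupling field with $L_vL_z<1$. The last inequality is the usual condition for
local solvability \cite{FI,Z17}. It is void when $\sigma$ involves neither $Z$ nor its law, and
it cannot be relaxed to $L_vL_z\le1$. For monotone systems it can be dropped
(Corollary \ref{cor:mono}).

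The common noise is the main difficulty. Without it, the flow of laws is deterministic and can
be frozen, which leaves a finite-dimensional equation; this is the route taken in \cite{RSZ}.
With it, $Z$ also records the response of $Y$ to the random motion of the conditional law. One
can return to finite dimensions through a system of $N$ particles, but the constant in
\eqref{eq:goal} necessarily depends on the dimension (see the end of Section
\ref{sec:proof}). Moreover, when $\sigma$ depends on $Z$, the gradient of the decoupling field
solves a quadratic matrix BSDE whose size grows with $N$.

We split this gradient into a block-diagonal matrix and a remainder whose rows have norm
$O(N^{-1/2})$. The key result, Proposition \ref{prop:key}, is a BMO estimate for each rescaled
row, uniform in $N$. Several ingredients have earlier sources. The matrix BSDE is a version of
the characteristic BSDE of \cite{MWZZ}. Diagonal/off-diagonal decompositions of particle
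derivatives are familiar; see \cite{DM} for forward equations with common noise. BMO methods
were used for path regularity in \cite{IdR}. Step 2 of the key proof is modelled on the fact
that a reverse H\"older inequality for a scalar stochastic exponential implies a BMO bound
\cite{Kaz}; matrix exponentials are studied in \cite{Jac}.

Section \ref{sec:results} states the results, and Section \ref{sec:proof} proves the main
theorem. Appendix \ref{sec:app} proves the criteria used to verify its hypotheses.

\textbf{Notation.}
We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_{\op}$ for the operator
norm and $^*$ for transposition. The space $\mathcal P_2$ of laws with finite second moment
$\|\eta\|_2^2$ carries the Wasserstein distance $\cW_2$, and $\Dir_x$ is a Dirac mass. The
spaces $\cS^p$ and $\cH^p$ of progressively measurable processes have norms
$\|\operatorname{ess\,sup}_t|U_t|\|_{L^p}$ and $\|(\int|U_t|^2dt)^{1/2}\|_{L^p}$. Solutions are
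taken in $\cS^2\times\cS^2\times\cH^2$. We put $\E_\tau=\E[\,\cdot\,|\mathcal F_\tau]$, denote
integration over $\Omega^1$ by $\E^1$, and set
\[
|U|_B=(\E^1|U|^2)^{1/2},\qquad \Xi_p=1+\|\xi_0\|_{L^p}.
\]
The law of $U$ is $\Pb_U$. Conditions written in terms of $\Pb_U$ are imposed for all
square-integrable random variables on every probability space.

\section{Path regularity of fully coupled MV-FBSDEs with common noise}\label{sec:results}

The first assumption below is in force throughout. The second is needed only for the time
regularity of $Z$.

\begin{Assumption}\label{H1}
The functions $(b,\sigma,f):[0,T]\times E\times\mathcal P_2(E)\to
\R^n\times\R^{n\times q}\times\R^m$ and $g:\R^n\times\mathcal P_2(\R^n)\to\R^m$ are measurable,
and there are $L,L_z\ge0$ such that:
\begin{enumerate}[(1)]
\item $b(t,\cdot)$, $\sigma(t,\cdot)$, $f(t,\cdot)$ and $g$ are $L$-Lipschitz for the sum of
the Euclidean distance and $\cW_2$;
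\item $\|(b,f)(\cdot,0,\Dir_0)\|_{L^2(0,T)}+\|\sigma(\cdot,0,\Dir_0)\|_{L^\infty(0,T)}
+|g(0,\Dir_0)|\le L$;
\item $\|\sigma(t,X,Y,Z,\Pb_{(X,Y,Z)})-\sigma(t,X,Y,Z',\Pb_{(X,Y,Z')})\|_{L^2}
\le L_z\|Z-Z'\|_{L^2}$ for all $t$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{H2}
There is a nondecreasing $\varrho:[0,T]\to\R$ such that, for all $s\le t$ and all $(\theta,\eta)$,
\[
|\sigma(t,\theta,\eta)-\sigma(s,\theta,\eta)|
\le(\varrho(t)-\varrho(s))^{1/2}(1+|\theta|+\|\eta\|_2).
\]
\end{Assumption}

Item (3) of (H.\ref{H1}) only names a constant, since it always holds with $L_z=2L$. We say
that $Y$ has an \emph{$(L_v,L_\mu)$-Lipschitz decoupling field} if, for each $t\in(0,T]$, there
is a map $v(t,\cdot):\R^n\times\mathcal P_2(\R^n)\to\R^m$ with $Y_t=v(t,X_t,\cL(X_t))$ a.s.\ and
\begin{align}
|v(t,x,\mu)-v(t,x',\mu')|&\le L_v|x-x'|+L_\mu\cW_2(\mu,\mu'),\label{eq:v1}\\
\|v(t,\xi,\Pb_\xi)-v(t,\xi',\Pb_{\xi'})\|_{L^2}&\le L_v\|\xi-\xi'\|_{L^2}.\label{eq:v2}
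\end{align}
Every field that is uniformly Lipschitz in $(x,\mu)$ qualifies for suitable constants. No
regularity in $t$ is required.

\begin{Remark}\label{rem:loc}
If $\varphi$ is continuous and $\xi\mapsto\varphi(\xi,\Pb_\xi)$ is $\ell$-Lipschitz on $L^2$,
then each $\varphi(\cdot,\mu)$ is $\ell$-Lipschitz. Indeed, let $(\xi,\xi')=(x,x')$ on an event
of probability $\epsilon$, let $\xi=\xi'$ have conditional law $\mu$ on its complement, divide
the squared inequality by $\epsilon$, and let $\epsilon\to0$. In the same way, $\sigma$ is
$L_z$-Lipschitz in $z$, and monotonicity on $L^2$ implies monotonicity in $x$.

Below, $C$ depends only on $T$, $n,m,q$ and the constants in the hypotheses. It never depends
on $\xi_0$, the partition or the number of particles. A constant $C_{(p)}$ may also depend on $p$.
\end{Remark}

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H1}) holds, and let $\Theta$ solve \eqref{eq:main} with
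$\xi_0\in L^2(\mathcal F_0)$. Assume that $Y$ has an $(L_v,L_\mu)$-Lipschitz decoupling field
with $L_vL_z<1$, and that $\|X\|_{\cS^2}+\|Y\|_{\cS^2}\le M\,\Xi_2$ for a constant $M$. Put
$\sigma_t=\sigma(t,\Theta_t,\cL(\Theta_t))$. Then:
\begin{enumerate}[(1)]
\item We have $|Z_t|\le L_v|\sigma_t|+L_\mu|\sigma_t|_B$, $d\Pb\otimes dt$-a.e., and for all $p\ge2$,
\begin{equation}\label{eq:mom}
\|X\|_{\cS^p}+\|Y\|_{\cS^p}+\|Z\|_{\cS^p}\le C_{(p)}\Xi_p.
\end{equation}
\item For all $p\ge2$ and $0\le s\le t\le T$,
\begin{equation}\label{eq:hol}
\Big\|\sup_{s\le r\le t}\big(|X_r-X_s|+|Y_r-Y_s|\big)\Big\|_{L^p}\le C_{(p)}\Xi_p|t-s|^{1/2}.
\end{equation}
\item If (H.\ref{H2}) also holds, then $Z$ has a version such that, for all $p\ge2$ and all
partitions $\pi=\{0=s_0<\dots<s_J=T\}$,
\begin{equation}\label{eq:var}
\Big\|\Big(\sum_l|Z_{s_{l+1}}-Z_{s_l}|^2\Big)^{1/2}\Big\|_{L^p}\le C_{(p)}\Xi_p,
\end{equation}
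and \eqref{eq:goal} holds.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The setting of \cite[Theorem 2.1(3)]{RSZ} falls under the case $d_0=0$, $L_z=L_\mu=0$. Even
there, \eqref{eq:goal} strengthens \cite[(1.3)]{RSZ}: we have
$\sum_l a_l^{p/2}\le(\sum_l a_l)^{p/2}$ for $a_l\ge0$, and no integrability is lost.

The inequality $L_vL_z<1$ must be strict. Take $n=m=d=T=1$, $d_0=0$, $b=f=0$, $\xi_0=0$ and
$g(x)=x$, and let $\sigma$ be $\E Z_t$ truncated to $[-1,1]$. Let
$\zeta=\sum_{j\ge1}r_j/(j(j+1))$, where the $r_j$ are the Rademacher functions. Then
$X=Y=\int_0^\cdot\zeta\,dW$, $Z=\zeta$ is a solution with $v(t,x)=x$. All hypotheses hold,
except that $L_v=L_z=1$. On the uniform partition with $2^J$ intervals, testing against
$r_{J+1}$ shows that the left side of \eqref{eq:goal} is at least $1/((J+1)(J+2))$. Thus no
algebraic rate holds.
\end{Remark}

The hypotheses on the solution follow from an a priori estimate. The next result is proved in
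Appendix \ref{sec:app}, along the lines of \cite{Del} and \cite[Chapter 5]{CD2}.

\begin{Proposition}\label{prop:field}
Suppose (H.\ref{H1}) holds, and let $L_vL_z<1$. Assume that, for every $t\in[0,T]$, any two
solutions of \eqref{eq:main} on $[t,T]$ with initial values in $L^2(\mathcal F_t)$ satisfy
$\|Y_t-Y'_t\|_{L^2}\le L_v\|X_t-X'_t\|_{L^2}$. Then \eqref{eq:main} has a unique solution for
each $\xi_0\in L^2(\mathcal F_0)$. It satisfies the hypotheses of Theorem \ref{thm:main}, with
$L_\mu$ and $M$ independent of $\xi_0$.
\end{Proposition}

\begin{Corollary}\label{cor:small}
Suppose (H.\ref{H1}), (H.\ref{H2}) and one of the following conditions hold:
\begin{enumerate}[(1)]
\item $b$ and $\sigma$ depend only on $t$, $X_t$ and $\cL(X_t)$;
\item $\xi\mapsto g(\xi,\Pb_\xi)$ is $L_g$-Lipschitz on $L^2$, $L_gL_z<1$, and $T$ is small
enough in terms of $L,L_g,L_z$.
\end{enumerate}
Then \eqref{eq:main} has a unique solution, which satisfies \eqref{eq:goal} and
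\eqref{eq:mom}--\eqref{eq:var}.
\end{Corollary}
\begin{proof}
Apply Proposition \ref{prop:field}. In case (1), $L_z=0$, and the a priori estimate follows
from the standard SDE and BSDE estimates. In case (2), it follows from Lemma \ref{lem:short}
below, with $L_g$ in place of $L_v$.
\end{proof}

For monotone systems, neither $T$ nor $L_z$ has to be small. Given random variables
$\Theta,\Theta'$, write $\Delta X=X-X'$,
$\Delta b=b(t,\Theta,\Pb_\Theta)-b(t,\Theta',\Pb_{\Theta'})$, and so on.

\begin{Corollary}\label{cor:mono}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold. Assume there is $G\in\R^{m\times n}$ such that, for
all $t,\Theta,\Theta'$,
\[
\mathcal D:=\E\big[\langle\Delta f,G\Delta X\rangle-\langle G\Delta b,\Delta Y\rangle
-\langle G\Delta\sigma,\Delta Z\rangle\big]\ge0,\qquad
\mathcal D_g:=\E\langle\Delta g,G\Delta X\rangle\ge0.
\]
Assume also that, for some $c\ge1$, one of the following holds for all $t,\Theta,\Theta'$:
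\begin{enumerate}[(1)]
\item $\|\Delta b\|_{L^2}^2+\|\Delta\sigma\|_{L^2}^2\le c(\|\Delta X\|_{L^2}^2+\mathcal D)$;
\item $\|\Delta f\|_{L^2}^2\le c(\|\Delta Y\|_{L^2}^2+\|\Delta Z\|_{L^2}^2+\mathcal D)$ and
$\|\Delta g\|_{L^2}^2\le c\,\mathcal D_g$.
\end{enumerate}
Then \eqref{eq:main} has a unique solution, which satisfies \eqref{eq:goal} and
\eqref{eq:mom}--\eqref{eq:var}.
\end{Corollary}

\begin{Remark}
The proof is in Appendix \ref{sec:app}. These conditions include the generalized monotonicity
condition of \cite[Corollary 2.4]{RSZ}, which extends that of \cite{PW}. Solvability under
related conditions is known \cite{ARY,BH,JT}; the point here is the regularity.
\end{Remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We may assume $\Xi_p<\infty$. The first two items need no approximation.

\begin{Lemma}\label{lem:growth}
Items (1) and (2) of Theorem \ref{thm:main} hold. Moreover, for a.e.\ $t$,
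\begin{equation}\label{eq:growth}
|Y_t|+|Z_t|+|\sigma_t|\le C(\Xi_2+|X_t|+|X_t|_B)\quad\text{a.s.}
\end{equation}
\end{Lemma}
\begin{proof}
For $s<t$, the variable $v(t,X_s,\cL(X_s))$ is $\mathcal F_s$-measurable. Hence
\[
\E_s|Y_t-\E_sY_t|^2\le\E_s|v(t,X_t,\cL(X_t))-v(t,X_s,\cL(X_s))|^2.
\]
By Lebesgue differentiation, for a.e.\ $s$ we have, in $L^1$ as $t\downarrow s$,
\[
(t-s)^{-1}\E_s|Y_t-\E_sY_t|^2\to|Z_s|^2,\qquad (t-s)^{-1}\E_s|X_t-X_s|^2\to|\sigma_s|^2.
\]
Since $\E_s$ and $\E^1$ commute, \eqref{eq:v1} and \eqref{eq:v2} give
\begin{equation}\label{eq:Zsigma}
|Z_s|\le L_v|\sigma_s|+L_\mu|\sigma_s|_B,\qquad |Z_s|_B\le L_v|\sigma_s|_B.
\end{equation}
Next, $|v(t,0,\Dir_0)|\le\|Y_t\|_{L^2}+L_v\|X_t\|_{L^2}\le C\Xi_2$. This proves
\eqref{eq:growth} for $Y$, and consequently
\[
|\sigma_t|_B\le C(\Xi_2+|X_t|_B)+L_z|Z_t|_B,\qquad
|\sigma_t|\le C(\Xi_2+|X_t|+|X_t|_B+|Z_t|_B)+L_z|Z_t|.
\]
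Combine these with \eqref{eq:Zsigma} and $L_vL_z<1$, first for $|\cdot|_B$ and then pointwise.
This yields \eqref{eq:growth}.

Stop $X$ when the continuous process $|X_t|_B$ first exceeds a given level. This time depends
only on $\omega^0$, and by \eqref{eq:growth} the stopped process lies in $\cS^p$. The
Burkholder--Davis--Gundy, Jensen and Gronwall inequalities bound its norm by $C_{(p)}\Xi_p$,
whatever the level. Fatou's lemma and \eqref{eq:growth} now give \eqref{eq:mom}. Finally,
\eqref{eq:hol} follows from \eqref{eq:main} and \eqref{eq:mom} by the Cauchy--Schwarz and
Burkholder--Davis--Gundy inequalities.
\end{proof}

Fix $\bar L>L_v$ with $\bar LL_z<1$. The next lemma is classical
\cite[Section 8.2]{Z17}. We give the proof because we need constants that do not depend on the
dimensions. In this lemma and in Proposition \ref{prop:key}, the filtration is generated by a
Brownian motion $w=(w^k)_k$ of any finite dimension and an independent initial $\sigma$-algebra.

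\begin{Lemma}\label{lem:short}
There are $\delta_0\in(0,1]$ and $C$, depending only on $L,L_z,L_v,\bar L$, with the following
property. Consider a classical FBSDE on $[t,t_1]$, $t_1-t\le\delta_0$, with possibly random
coefficients that are square integrable at the origin. Suppose that the drift, diffusion and
driver are $2L$-Lipschitz, the diffusion is $L_z$-Lipschitz in $z$, and the terminal function
is $L_v$-Lipschitz. Then there is a unique solution for each initial value in
$L^2(\mathcal F_t)$.

If another triple solves the system with an additive error $e$ in the three coefficients and
$e'$ in the terminal condition, then the difference satisfies
\[
\E_t\Big[\sup_s\big(|\Delta X_s|^2+|\Delta Y_s|^2\big)+\int_t^{t_1}|\Delta Z|^2ds\Big]
\le C\Big(|\Delta X_t|^2+\E_t\Big[|e'|^2+\int_t^{t_1}|e|^2ds\Big]\Big).
\]
If the errors vanish, then $|\Delta Y_t|\le\bar L|\Delta X_t|$. With unconditional
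$L^2$-norms, the same statements hold for \eqref{eq:main} on $[t,t_1]$ with a terminal function
satisfying \eqref{eq:v2}.
\end{Lemma}
\begin{proof}
Insert $\theta=(x,y,z)\in\cH^2$ into the three coefficients. Define $X$ by integration, and
then $(Y,Z)$ by martingale representation, with the terminal function evaluated at $X_{t_1}$.
Use the norm
$\|\theta\|_*^2=\E\int_t^{t_1}(\delta_0^{-1/2}(|x|^2+|y|^2)+|z|^2)\,ds$. For two inputs,
It\^o's isometry gives $\sup_s\|\Delta X_s\|_{L^2}\le(L_z+C\delta_0^{1/4})\|\Delta\theta\|_*$.
It then bounds both $\sup_s\|\Delta Y_s\|_{L^2}$ and $\|\Delta Z\|_{\cH^2}$ by
$(L_vL_z+C\delta_0^{1/4})\|\Delta\theta\|_*$. So the map has Lipschitz constant at most
$L_vL_z+C\delta_0^{1/4}$, and is a contraction for small $\delta_0$. Together with Doob's
inequality, this gives unique solvability and the unconditional stability estimate.

When the errors vanish, the same calculation gives
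\[
\|\Delta Y_t\|_{L^2}^2+\|\Delta Z\|_{\cH^2}^2\le
L_v^2\big(\|\Delta X_t\|_{L^2}^2+L_z^2\|\Delta Z\|_{\cH^2}^2\big)
+C\delta_0^{1/4}\|\Delta X_t\|_{L^2}^2,
\]
which yields the constant $\bar L$. Only $L^2$-Lipschitz bounds were used, so the argument also
covers \eqref{eq:main}. For classical equations, repeat it under $\Pb(\,\cdot\,|A)$,
$A\in\mathcal F_t$, to obtain the conditional statements.
\end{proof}

We now turn to the key estimate. Matrices below have $N\times N$ blocks, whose sizes depend only
on $n,m,q$. We write $M_{ij}$ for a block and $M_{i\cdot}$ for a block row. Call $M$
\emph{$c$-small} if $|M_{i\cdot}|\le cN^{-1/2}$ for all $i$; in that case $|M|\le c$.

For families of matrices indexed by the components of $w$, put
$|\Gamma|^2=\sum_k|\Gamma^k|^2$, $\Gamma\,dw=\sum_k\Gamma^kdw^k$ and
$A\cdot\Gamma=\sum_kA^k\Gamma^k$. Other operations act on each member separately. For scalars
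$u_1,\dots,u_N$, put $\bar u=(N^{-1}\sum_iu_i^2)^{1/2}$.

For a process $\gamma\ge0$ on $[t_0,t_1]$, let
$[\gamma]=\sup_\tau\|\E_\tau\int_\tau^{t_1}\gamma^2ds\|_{L^\infty}$, the supremum being over
stopping times. Unmarked time integrals and suprema are over $[\tau,t_1]$. We shall use
\begin{align}
\E_\tau\int\gamma^2|u|^2ds&\le[\gamma]\,\E_\tau\sup|u|^2
&&\text{for continuous adapted }u,\label{eq:B1}\\
\E_\tau\Big(\int\gamma|u|\,ds\Big)^2&\le4[\gamma]\,\E_\tau\int|u|^2ds
&&\text{for progressive }u.\label{eq:B2}
\end{align}
For \eqref{eq:B1}, replace $|u|^2$ by its running maximum, integrate by parts and take optional
projections. For \eqref{eq:B2}, put $U_s=\int_\tau^s\gamma|u|\,dr$, so that
$U_{t_1}^2=2\int U\gamma|u|\,ds$. After localization, apply Cauchy--Schwarz and then
\eqref{eq:B1} to $U$.

\begin{Proposition}\label{prop:key}
Let $P,P^\circ$ be continuous adapted matrix processes on $[t_0,t_1]$ with
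\begin{equation}\label{eq:ric}
dP=-(F+A\cdot\Gamma)\,dt+\Gamma\,dw,\qquad
dP^\circ=-(F^\circ+A^\circ\cdot\Gamma^\circ)\,dt+\Gamma^\circ dw.
\end{equation}
Suppose that all matrices marked $\circ$ are block diagonal, and that
$\int_{t_0}^{t_1}|(A,A^\circ,\Gamma,\Gamma^\circ)|^2dt$ is a bounded random variable. Put
\[
K=P-P^\circ,\qquad H=\Gamma-\Gamma^\circ,\qquad V=A-A^\circ,\qquad h_i=\sqrt N|H_{i\cdot}|.
\]
Let $\Phi_{\tau,\cdot}$ solve $d\Phi=\Phi A\,dw$ with $\Phi_{\tau,\tau}=I$, and define
$\Phi^\circ$ in the same way from $A^\circ$. Assume there are $c\ge1$ and processes
$\gamma_i\ge1$ such that, for all $i$ and all stopping times $\tau$:
\begin{enumerate}[(a)]
\item $\|P\|_{\op}\le\bar L$, and $K$ is $c$-small;
\item $[\gamma_i]\le c$, $\ |F^\circ_{ii}|+|A^\circ_{ii}|+|\Gamma^\circ_{ii}|\le c\gamma_i$, and
$\E_\tau|(\Phi^\circ_{\tau,t_1})_{ii}|^2\le c$;
\item $F-F^\circ=aD+\rho$, where $a$ is $c$-small, $D$ is block diagonal with
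$|D_{ii}|\le\gamma_i$, and $\sqrt N|\rho_{i\cdot}|\le c(\gamma_i+h_i+\bar h)$;
\item for all row vectors $r,r^\circ$ with $r^\circ$ supported in block $i$,
\[
|rA-r^\circ A^\circ|\le L_z|r(\Gamma+AP)-r^\circ(\Gamma^\circ+A^\circ P^\circ)|
+cN^{-1/2}\gamma_i|r^\circ|.
\]
\end{enumerate}
Then there are $\delta_1>0$ and $C$, depending only on $c,\bar L,L_z$ and the block sizes, such
that the following holds if $t_1-t_0\le\delta_1$. For all $i$, $\tau$ and deterministic
$s_0<\dots<s_J$ in $[t_0,t_1]$,
\begin{equation}\label{eq:key}
[h_i]+N\,\E_\tau|(\Phi_{\tau,t_1}-\Phi^\circ_{\tau,t_1})_{i\cdot}|^2
+N\,\E_{s_0}\sum_l|\Delta_lK_{i\cdot}|^2\le C,
\end{equation}
where $\Delta_lK=K_{s_{l+1}}-K_{s_l}$.
\end{Proposition}

\begin{proof}
Put $\beta=\max_i[h_i]$, which is finite. Steps 1--4 prove \eqref{eq:key} under the extra
assumption
\begin{equation}\label{eq:boot}
(t_1-t_0)(1+\beta)\le c_0,
\end{equation}
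where $c_0\le1$ is fixed in Step 1. No constant depends on $\beta$. Step 5 removes
\eqref{eq:boot}.

\emph{Step 1: comparison of the flows.}
Fix $\tau$ and a unit row vector $e$ in block $i$. Put
\[
r=e\Phi_{\tau,\cdot},\qquad r^\circ=e\Phi^\circ_{\tau,\cdot},\qquad x=r-r^\circ,\qquad
y=rP-r^\circ P^\circ=xP+r^\circ K.
\]
Both $r$ and $r^\circ$ are square-integrable martingales. The second stays in block $i$, and
$\E_\tau\sup|r^\circ|^2\le C$ by (b). In It\^o's formula for $y$, the terms $A\cdot\Gamma$ and
$A^\circ\cdot\Gamma^\circ$ cancel against the covariations. This leaves
\[
dy=-(xF^\circ+raD+r\rho)\,dt+\zeta\,dw,\qquad
\zeta=r(\Gamma+AP)-r^\circ(\Gamma^\circ+A^\circ P^\circ).
\]
Define the finite quantities
\[
\mathcal M^2=\E_\tau|x_{t_1}|^2=\E_\tau\int|rA-r^\circ A^\circ|^2ds,\qquad
\mathcal Z^2=\E_\tau\int|\zeta|^2ds.
\]
With $\chi=|x|+N^{-1/2}|r^\circ|$, condition (c) gives $|ra|\le C\chi$ and
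$|r\rho|\le C\chi(\gamma_i+\bar\gamma+h_i+\bar h)$. Block $j$ of $xF^\circ+raD$ has norm at
most $C\gamma_j(|x_j|+|(ra)_j|)$. Apply \eqref{eq:B2} to each of these blocks and to $r\rho$.
By \eqref{eq:boot},
\[
\E_\tau\Big|\int(xF^\circ+raD+r\rho)\,ds\Big|^2\le C(1+\beta)\,\E_\tau\int\chi^2ds
\le Cc_0(\mathcal M^2+N^{-1}).
\]
Hence (a) and It\^o's isometry give
$\mathcal Z\le(\bar L+C\sqrt{c_0})\mathcal M+CN^{-1/2}$. On the other hand, (d) and
\eqref{eq:B1} give $\mathcal M\le L_z\mathcal Z+CN^{-1/2}$. Since $\bar LL_z<1$, we can fix
$c_0$ so that $\mathcal M^2\le C/N$. This bounds the second term of \eqref{eq:key}.

We also have $rV=(rA-r^\circ A^\circ)-xA^\circ$ and
$|xA^\circ|^2\le C\sum_j\gamma_j^2|x_j|^2$. Doob's inequality and \eqref{eq:B1}, applied to each
block, therefore give
\begin{equation}\label{eq:flow}
\sum_j\E_\tau\sup|x_j|^2+\E_\tau\int|rV|^2ds\le C/N.
\end{equation}

\emph{Step 2: $[\,|V|\,]\le C$.}
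We have to remove the weight $\Phi$ from \eqref{eq:flow}, although $\Phi$ may be nearly
singular. Define
\[
R_t=\E_t\int_t^{t_1}\sum_k\Phi_{t,s}V^k_sV^{k*}_s\Phi_{t,s}^*\,ds,\qquad Q=I+R.
\]
By \eqref{eq:flow}, $R\ge0$ and $\tr R_{ii}\le C/N$. Thus $\tr R\le C$ and $I\le Q\le CI$.
With $\Phi=\Phi_{t_0,\cdot}$, which is invertible, the process
$\Phi R\Phi^*+\int_{t_0}^\cdot\sum_k\Phi V^kV^{k*}\Phi^*ds$ is a martingale. So
$dR=\dot R\,dt+\Lambda\,dw$, where the $\Lambda^k$ are symmetric and, omitting the index $k$,
\begin{equation}\label{eq:Rdot}
\dot R=-\sum_k(VV^*+ARA^*+A\Lambda+\Lambda A^*).
\end{equation}
Put
\[
\Sigma=VQ+\Lambda,\qquad
\mathcal E=\sum_k\big(A^\circ RA^{\circ*}+A^\circ RV^*+VRA^{\circ*}
+A^\circ\Lambda+\Lambda A^{\circ*}\big).
\]
Completing the square in \eqref{eq:Rdot} and applying It\^o's formula to $Q^{-1}$, we find
\begin{equation}\label{eq:square}
\begin{aligned}
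\operatorname{drift}(Q)&=\sum_k(\Lambda Q^{-1}\Lambda-\Sigma Q^{-1}\Sigma^*)-\mathcal E,\\
\operatorname{drift}(Q^{-1})&=Q^{-1}\Big(\sum_k\Sigma Q^{-1}\Sigma^*+\mathcal E\Big)Q^{-1}.
\end{aligned}
\end{equation}
In the rest of this step, stop all integrals at a time up to which $\int|\Lambda|^2ds$ is
bounded. Put $\mathcal J=\E_\tau\int(|V|^2+|\Lambda|^2)\,ds<\infty$. Both $\tr R$ and
$\tr(I-Q^{-1})$ lie in $[0,C]$. On taking traces, the second line of \eqref{eq:square} controls
$\Sigma$, and the first line then controls $\Lambda$. Since $|V|\le|\Sigma|+|\Lambda|$,
\begin{equation}\label{eq:J}
\mathcal J\le C+C\,\E_\tau\int\big(|\tr\mathcal E|+|\tr(Q^{-2}\mathcal E)|\big)\,ds.
\end{equation}

Set $\lambda_i=N|\Lambda_{ii}|$ and $\alpha_i=\sqrt N|V_{i\cdot}|$. Because $A^\circ$ is block
diagonal and $\tr R_{ii}\le C/N$,
\[
|A^\circ R^{1/2}|+|R^{1/2}A^\circ|\le C\bar\gamma,\qquad
|\tr(A^\circ\cdot\Lambda)|\le C\bar\gamma\bar\lambda.
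\]
Also $Q^{-2}-I=-Q^{-2}(2I+R)R$, so $|(Q^{-2}-I)A^\circ|\le C\bar\gamma$. It follows that
\begin{equation}\label{eq:Ebound}
|\tr\mathcal E|+|\tr(Q^{-2}\mathcal E)|\le C\bar\gamma\,(\bar\gamma+|V|+|\Lambda|+\bar\lambda).
\end{equation}
To estimate $\bar\lambda$, take block $(i,i)$ of \eqref{eq:Rdot} and use the symmetry of $\Lambda$:
\[
N|\dot R_{ii}|\le C\big(\alpha_i^2+\gamma_i^2+\gamma_i\lambda_i+N|\Lambda_{i\cdot}|^2\big).
\]
Apply It\^o's formula to the bounded process $|NR_{ii}|^2$, absorb $\gamma_i\lambda_i$ by
Young's inequality, and average over $i$. This gives
$\E_\tau\int\bar\lambda^2ds\le C(1+\mathcal J)$. Now \eqref{eq:J}, \eqref{eq:Ebound} and
Cauchy--Schwarz yield $\mathcal J\le C\sqrt{1+\mathcal J}$. Hence $\mathcal J\le C$, and
monotone convergence removes the stopping.

\emph{Step 3: $[\alpha_i]\le C$.}
We have $r^\circ V=rV-xV$. By \eqref{eq:flow}, Step 2 and \eqref{eq:B1}, for every $\tau$,
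\begin{equation}\label{eq:row}
N\,\E_\tau\int|(\Phi^\circ_{\tau,s})_{ii}V_{i\cdot}|^2ds\le C.
\end{equation}
Let $\tau_0=\tau$. Let $\tau_{l+1}$ be the first $s\ge\tau_l$ with
$|(\Phi^\circ_{\tau_l,s})_{ii}-I|=1/2$, or $t_1$ if there is none. It\^o's isometry gives
$\Pb(\tau_{l+1}<t_1|\mathcal F_\tau)\le C\,\E_\tau\int_{\tau_l}^{\tau_{l+1}}\gamma_i^2ds$.
Therefore $\sum_l\Pb(\tau_l<t_1|\mathcal F_\tau)\le C$. On $[\tau_l,\tau_{l+1}]$ we have
$|V_{i\cdot}|\le2|(\Phi^\circ_{\tau_l,s})_{ii}V_{i\cdot}|$. Apply \eqref{eq:row} at $\tau_l$ on
the event $\{\tau_l<t_1\}$, and sum over $l$.

\emph{Step 4: the rows of $K$.}
The row $\kappa=\sqrt NK_{i\cdot}$ is bounded. Since
$A\cdot\Gamma-A^\circ\cdot\Gamma^\circ=V\cdot\Gamma^\circ+A\cdot H$, it satisfies
\begin{gather*}
d\kappa=-(u+u')\,dt+\sqrt NH_{i\cdot}\,dw,\\
u=\sqrt N(aD+V\cdot\Gamma^\circ)_{i\cdot},\qquad u'=\sqrt N(\rho+A\cdot H)_{i\cdot}.
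\end{gather*}
Here $|u_j|\le C\gamma_j\sqrt N(|a_{ij}|+|V_{ij}|)$ and
$|u'|\le C(\gamma_i+\alpha_i)(1+h_i+\bar h)$. By \eqref{eq:B2} and Step 3,
\begin{equation}\label{eq:u}
\sum_j\E_\tau\Big(\int|u_j|\,ds\Big)^2\le C,\qquad
\E_\tau\Big(\int|u'|\,ds\Big)^2\le C(1+\beta).
\end{equation}
Minkowski's inequality gives $\sum_j(\int|u'_j|\,ds)^2\le(\int|u'|\,ds)^2$. With Doob's
inequality for each block, we obtain $\sum_j\E_\tau\sup|\kappa_j|^2\le C(1+\beta)$. It\^o's
formula for $|\kappa|^2$ and Cauchy--Schwarz now give
\[
\E_\tau\int h_i^2ds\le C+2\sum_j\E_\tau\Big[\sup|\kappa_j|\int|u_j|\,ds\Big]
+C\,\E_\tau\int|u'|\,ds\le C\sqrt{1+\beta}.
\]
Taking the supremum over $i$ and $\tau$ shows that $\beta\le C_0$, for a constant $C_0$. Finally,
with $\tau=s_0$,
\[
\E_{s_0}\sum_l|\Delta_l\kappa|^2\le3\,\E_{s_0}\Big[\sum_j\Big(\int|u_j|\,ds\Big)^2
+\Big(\int|u'|\,ds\Big)^2+\int h_i^2ds\Big]\le C.
\]
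This completes the proof of \eqref{eq:key} under \eqref{eq:boot}.

\emph{Step 5: removal of \eqref{eq:boot}.}
Set $\delta_1=c_0/(2+C_0)$. For $\nu=0,1,\dots$, stop $P$ and $P^\circ$ when
$\int_{t_0}^\cdot\max_ih_i^2\,ds$ reaches $\nu$, and set their coefficients to zero afterwards.
Conditions (a)--(d) are preserved, with the same $c$ and $\gamma_i$. The corresponding numbers
$\beta_\nu$ satisfy $\beta_0=0$ and $\beta_{\nu+1}\le\beta_\nu+1$. If $\beta_\nu\le C_0$, then
$\beta_{\nu+1}$ satisfies \eqref{eq:boot}, and Step 4 gives $\beta_{\nu+1}\le C_0$. For large
$\nu$ nothing is stopped. Hence $\beta\le C_0$, and \eqref{eq:boot} holds.
\end{proof}

We apply this estimate to a particle system on an interval $[t_0,t_1]\subset[0,T]$ of length at
most $\delta_0$. On $\Omega^0\times(\Omega^1)^{\mathbb N}$, let
$(W^i,\check\Theta^i,\check\sigma^i)$, $i\ge1$, be the conditionally independent copies of
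$(W,\Theta,(\sigma_t)_t)$. Let $w=(W^1,\dots,W^N,B)$, and use the filtration generated by $w$
and the first $N$ copies of $\mathcal F_0$. For $a\le q$, let $k(i,a)$ be the index in $w$ of
component $a$ of $(W^i,B)$.

For $\varphi=b,\sigma,f$, consider the map
\[
(\theta^1,\dots,\theta^N)\longmapsto
\Big(\varphi\big(t,\theta^i,N^{-1}\textstyle\sum_j\Dir_{\theta^j}\big)\Big)_{i\le N}.
\]
Let $\boldsymbol\varphi(t,\cdot)$ be its convolution with a smooth probability density supported
in the unit ball of $E^N$. Define $\mathbf v$ from $v(t_1,\cdot)$ in the same way. The
convolution changes these maps by at most $C$ in Euclidean norm.

The maps $\mathbf b,\boldsymbol\sigma,\mathbf f$ are $2L$-Lipschitz. Applying (H.\ref{H1})(3)
and \eqref{eq:v2} on the probability space $\{1,\dots,N\}$ shows that $\boldsymbol\sigma$ is
$L_z$-Lipschitz in the $z$-variables, and that $\mathbf v$ is $L_v$-Lipschitz. Component $i$ of
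each map is $CN^{-1/2}$-Lipschitz in the other particles jointly. Hence every Jacobian differs
from its block-diagonal part by a $C$-small matrix.

By Lemma \ref{lem:short}, there is a unique solution of
\begin{equation}\label{eq:part}
\begin{aligned}
dX^i&=\mathbf b^i(t,\mathbf X,\mathbf Y,\mathbf z)\,dt
+\boldsymbol\sigma^i(t,\mathbf X,\mathbf Y,\mathbf z)\,d(W^i,B),&X^i_{t_0}&=\check X^i_{t_0},\\
d\mathbf Y&=-\mathbf f(t,\mathbf X,\mathbf Y,\mathbf z)\,dt+\mathbf Z\,dw,
&\mathbf Y_{t_1}&=\mathbf v(\mathbf X_{t_1}).
\end{aligned}
\end{equation}
Here $\mathbf z=(z^{i,a})$, where $z^{i,a}\in\R^m$ is block $i$ of $\mathbf Z^{k(i,a)}$. Write
$\boldsymbol\sigma_t$ for the diffusion coefficient along the solution. For a matrix $P$ with
$m\times n$ blocks, define the operator $\widetilde P$ by
\[
(\widetilde P\mathsf s)^{i,a}=\sum_{j:\,k(j,a)=k(i,a)}P_{ij}\,\mathsf s^{j,a}.
\]
It acts as $P$ on the common-noise columns, and as the block diagonal of $P$ on the others. In
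particular, $\|\widetilde P\|_{\op}\le\|P\|_{\op}$.

\begin{Proposition}\label{prop:rep}
There are $\delta>0$ and $C$, independent of $N$, such that the following holds if
$t_1-t_0\le\delta$. There is a continuous adapted process $P=P^\circ+K$ with
$\mathbf z_t=\widetilde P_t\boldsymbol\sigma_t$ a.e. The matrix $P^\circ$ is block diagonal, $K$
is $C$-small, and $\|P\|_{\op},\|P^\circ\|_{\op}\le\bar L$. For all $i$ and all
$s_0<\dots<s_J$ in $[t_0,t_1]$,
\begin{equation}\label{eq:Pvar}
\E_{s_0}\sum_l\big(|\Delta_lP^\circ_{ii}|^2+N|\Delta_lK_{i\cdot}|^2\big)\le C.
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Step 1: representation of $\mathbf z$.}
Let $u(t,\mathbf x)$ be the initial value of $\mathbf Y$ when \eqref{eq:part} is started from
$(t,\mathbf x)$. It is deterministic and $\bar L$-Lipschitz in $\mathbf x$, and uniqueness gives
$\mathbf Y_t=u(t,\mathbf X_t)$. Difference quotients in the initial value solve linear FBSDEs
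whose coefficients are averaged Jacobians. By Lemma \ref{lem:short} and dominated convergence,
they converge to the solution $(\mathsf X,\mathsf Y,\mathsf Z)$ of the linearized system. The
same argument shows that this solution depends continuously on the initial point. So
$u(t,\cdot)\in C^1$, and $\mathsf Y_t=P_t\mathsf X_t$ with $P_t=\nabla u(t,\mathbf X_t)$.

Let $\Delta$ denote increments over $[t-\epsilon,t]$. Then
\[
\epsilon^{-1}\E_{t-\epsilon}[\Delta\mathbf Y\Delta w^k]
=\epsilon^{-1}\E_{t-\epsilon}\big[(u(t,\mathbf X_t)-u(t,\mathbf X_{t-\epsilon}))\Delta w^k\big].
\]
The difference on the right equals
$(\nabla u(t,\mathbf X_{t-\epsilon})+o_\epsilon)\Delta\mathbf X$, where $o_\epsilon$ is bounded
and tends to zero a.s. For a.e.\ $t$, the contribution of $o_\epsilon$ has $L^1$-norm at most
$\epsilon^{-1}\|o_\epsilon\|_{L^4}\|\Delta\mathbf X\|_{L^2}\|\Delta w^k\|_{L^4}\to0$. Now use
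Lebesgue differentiation and the left continuity of the filtration. We find that
$\mathbf Z^k_t$ is $P_t$ times the coefficient of $dw^k$ in $d\mathbf X$. This gives
$\mathbf z=\widetilde P\boldsymbol\sigma$.

\emph{Step 2: the decomposition.}
Replace every Jacobian in the linearized system by its block-diagonal part. This gives $N$
separate linear systems, each covered by Lemma \ref{lem:short}. By linearity and uniqueness,
their solutions satisfy $\mathsf Y_t=P^\circ_t\mathsf X_t$, where $P^\circ_t$ is
$\mathcal F_t$-measurable and block diagonal, with $\|P^\circ_t\|_{\op}\le\bar L$.

Start the full linearized system at time $t$ from a vector $\eta$. Its $i$th component solves
the $i$th diagonal system with errors bounded by $CN^{-1/2}|(\mathsf X,\mathsf Y,\mathsf Z)|$
and $CN^{-1/2}|\mathsf X_{t_1}|$. Lemma \ref{lem:short}, applied to both systems, gives
$|((P_t-P^\circ_t)\eta)_i|\le CN^{-1/2}|\eta|$. Thus $K=P-P^\circ$ is $C$-small.

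\emph{Step 3: the equations for $P$ and $P^\circ$.}
Let $(\mathcal X,\mathcal Y)$ and $(\mathcal X^\circ,\mathcal Y^\circ)$ be the matrix solutions
of the two linear systems started from $(t_0,I)$. Let $\tau_\nu$ be the first time at which
$\det\mathcal X$ or $\det\mathcal X^\circ$ falls to $1/\nu$, capped at $t_1$. Up to $\tau_\nu$,
$P=\mathcal Y\mathcal X^{-1}$ and $P^\circ=\mathcal Y^\circ(\mathcal X^\circ)^{-1}$ are
continuous It\^o processes. Denote their integrands by $\Gamma$ and $\Gamma^\circ$.

For any family $\Gamma$, define the block matrices $\Gamma^\flat$ and $\Gamma^\sharp$ by
\[
(\Gamma^\flat\mathsf x)^{i,a}=\sum_j\Gamma_{ij}^{k(i,a)}\mathsf x^j,\qquad
(\Gamma^\sharp\mathsf s)^i=\sum_{j,a}\Gamma_{ij}^{k(j,a)}\mathsf s^{j,a}.
\]
Their $(i,j)$ blocks have norm at most $|\Gamma_{ij}|$. Let $\mathsf b,\mathsf s,\mathsf f$ be
the drift, diffusion and driver of the linearized system, and form $\mathsf z$ from $\mathsf Z$
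as in \eqref{eq:part}. It\^o's formula for $\mathsf Y=P\mathsf X$ gives
\[
\mathsf z=\Gamma^\flat\mathsf X+\widetilde P\mathsf s,\qquad
-\operatorname{drift}(P)\,\mathsf X=\mathsf f+P\mathsf b+\Gamma^\sharp\mathsf s.
\]
Denote Jacobians along \eqref{eq:part} by subscripts, and put
\[
S=\boldsymbol\sigma_z,\qquad S'=\boldsymbol\sigma_x+\boldsymbol\sigma_yP,\qquad
U=(I-\widetilde PS)^{-1}.
\]
Then $\|U\|_{\op}\le(1-\bar LL_z)^{-1}$. From $\mathsf s=S'\mathsf X+S\mathsf z$ we get
$\mathsf z=U(\Gamma^\flat+\widetilde PS')\mathsf X$. Therefore
\[
-\operatorname{drift}(P)=F+\Gamma^\sharp SU\Gamma^\flat,\qquad
F=a_0+a_1\Gamma^\flat+\Gamma^\sharp a_2,
\]
where
\begin{gather*}
a_1=(\mathbf f_z+P\mathbf b_z)U,\qquad a_2=S'+SU\widetilde PS',\\
a_0=\mathbf f_x+\mathbf f_yP+P(\mathbf b_x+\mathbf b_yP)+a_1\widetilde PS'.
\end{gather*}
Define the family $A$ by $A^\sharp=\Gamma^\sharp SU$, with $A^k_{ij}=0$ unless $k=k(j,a)$ for
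some $a$. The definitions give $A^\sharp\Gamma^\flat=A\cdot\Gamma$ and
$A^\sharp\widetilde P=(AP)^\sharp$. So $P$ satisfies \eqref{eq:ric}, and the identity
$A^\sharp(I-\widetilde PS)=\Gamma^\sharp S$ becomes
\begin{equation}\label{eq:A}
A^\sharp=(\Gamma+AP)^\sharp S.
\end{equation}
The same formulas hold for the diagonal system, with $\circ$ added everywhere.

\emph{Step 4: two applications of Proposition \ref{prop:key}.}
Stop at $\tau_\nu$, and also when $\int_{t_0}^\cdot(|\Gamma|^2+|\Gamma^\circ|^2)\,ds$ reaches a
given level. Since $|A|\le C|\Gamma|$ and $|A^\circ_{ii}|\le C|\Gamma^\circ_{ii}|$, the
boundedness assumption of Proposition \ref{prop:key} then holds.

First apply that proposition with a single block, taking $P^\circ_{ii}$ as the first process,
zero as the second, and $\gamma=1$. Conditions (a) and (b) are immediate. Condition (c) holds
because $|F^\circ_{ii}|\le C(1+|\Gamma^\circ_{ii}|)$. Condition (d) follows from the diagonal
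version of \eqref{eq:A}, as $\|S^\circ_{ii}\|_{\op}\le L_z$. For small $\delta$ we obtain
\begin{equation}\label{eq:diag}
[\,|\Gamma^\circ_{ii}|\,]+\E_\tau|(\Phi^\circ_{\tau,t_1})_{ii}|^2
+\E_{s_0}\sum_l|\Delta_lP^\circ_{ii}|^2\le C.
\end{equation}

Next apply it to $(P,P^\circ)$ with $\gamma_i=1+|\Gamma^\circ_{ii}|$. Condition (a) was proved
in Steps 1 and 2, and (b) follows from \eqref{eq:diag}. For (c), note that a small matrix stays
small when multiplied on the right by a matrix of bounded operator norm, or on the left by a
block-diagonal one. Since
$U-U^\circ=U^\circ(\widetilde PS-\widetilde P^\circ S^\circ)U$, the matrices $a_j-a_j^\circ$,
$j=0,1,2$, are $C$-small. So (c) holds with $a=a_1-a_1^\circ$, $D=(\Gamma^\circ)^\flat$ and
\[
\rho=(a_0-a_0^\circ)+a_1H^\flat+(\Gamma^\circ)^\sharp(a_2-a_2^\circ)+H^\sharp a_2.
\]
For (d), \eqref{eq:A} gives
\[
(rA-r^\circ A^\circ)^\sharp
=\big(r(\Gamma+AP)-r^\circ(\Gamma^\circ+A^\circ P^\circ)\big)^\sharp S
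+r^\circ(\Gamma^\circ+A^\circ P^\circ)^\sharp(S-S^\circ).
\]
The left side has norm $|rA-r^\circ A^\circ|$. In the last term, the small matrix $S-S^\circ$
is multiplied by a row vector in block $i$ of norm at most $C\gamma_i|r^\circ|$. This proves
(d). After decreasing $\delta$, \eqref{eq:key} holds for the stopped processes.

These bounds do not depend on the stopping. Hence $\Gamma$ and $\Gamma^\circ$ are a.s.\ square
integrable on $[t_0,\sup_\nu\tau_\nu)$. On that interval, $\mathcal X$ and $\mathcal X^\circ$
solve linear SDEs with coefficients bounded by an $N$-dependent multiple of
$1+|\Gamma|+|\Gamma^\circ|$. It\^o's formula for $\log\det$ shows that both determinants stay
away from zero. So $\tau_\nu=t_1$ for large $\nu$, a.s., and Fatou's lemma gives
\eqref{eq:Pvar}.
\end{proof}

It remains to let $N\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:growth}, only Item (3) is left. Fix $[t_0,t_1]$ of length at most $\delta$.
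Put $\check{\mathbf z}=(\check Z^i)_{i\le N}$ and
$\check{\boldsymbol\sigma}=(\check\sigma^i)_{i\le N}$.

\emph{Step 1: approximation.}
Give $\check Y^i$ zero integrands against $W^j$, $j\ne i$. The copies then solve
\eqref{eq:part} up to errors of squared $L^2$-norm $o(N)$. Indeed, the convolution contributes
$O(1)$. Moreover, the mean squared $\cW_2$-distance between a law $\eta\in\mathcal P_2$ and its
empirical measure tends to zero and is at most $4\|\eta\|_2^2$, so dominated convergence applies
in $(t,\omega^0)$. By Lemma \ref{lem:short} and Proposition \ref{prop:rep}, the process
$\varepsilon=\check{\mathbf z}-\widetilde P\check{\boldsymbol\sigma}$ satisfies
$\|\varepsilon\|_{\cH^2}^2=o(N)$.

Choose $i_N$ with $\|\varepsilon^{i_N}\|_{\cH^2}^2\le N^{-1}\|\varepsilon\|_{\cH^2}^2$. Along a
subsequence,
\begin{equation}\label{eq:eps}
|\varepsilon^{i_N}_t|+N^{-1/2}|\varepsilon_t|\to0
\end{equation}
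in $L^2$, for all $t$ in a Borel set $\mathcal T$ of full measure. We may assume that
\eqref{eq:growth} holds for $t\in\mathcal T$. Since
$|\varepsilon^i|\le|\check Z^i|+C(|\check\sigma^i|+N^{-1/2}|\check{\boldsymbol\sigma}|)$, the
$p$th powers in \eqref{eq:eps} are uniformly integrable. So \eqref{eq:eps} also holds in $L^p$.

\emph{Step 2: increments of $P$.}
For $s_0<\dots<s_J$ in $\mathcal T$, write
\begin{equation}\label{eq:split}
\Delta_l\check{\mathbf z}=(\Delta_l\widetilde P)\check{\boldsymbol\sigma}_{s_l}
+\widetilde P_{s_{l+1}}\Delta_l\check{\boldsymbol\sigma}+\Delta_l\varepsilon.
\end{equation}
Component $i$ of the first term has squared norm at most $c_l\psi_l$, where
\[
c_l=|\Delta_lP^\circ_{ii}|^2+N|\Delta_lK_{i\cdot}|^2\le C,\qquad
\psi_l=\max_{j\le l}\big(|\check\sigma^i_{s_j}|^2+N^{-1}|\check{\boldsymbol\sigma}_{s_j}|^2\big).
\]
By \eqref{eq:growth}, $\|\psi_J\|_{L^{p/2}}\le C_{(p)}\Xi_p^2$. The sequence
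$\mathcal A_j=\sum_{l<j}c_l\psi_l$ is adapted and nondecreasing, with
$\mathcal A_{-1}=\mathcal A_0=0$. Summation by parts and \eqref{eq:Pvar} give
$\E_{s_j}[\mathcal A_J-\mathcal A_{j-1}]\le C\,\E_{s_j}\psi_J$ for every $j$. By the
Garsia--Neveu lemma \cite[VI.99]{DMey}, such a bound implies
$\|\mathcal A_J\|_{L^r}\le Cr\|\psi_J\|_{L^r}$ for all $r\ge1$. Hence, for every $i$,
\begin{equation}\label{eq:first}
\Big\|\sum_l\big|((\Delta_l\widetilde P)\check{\boldsymbol\sigma}_{s_l})^i\big|^2\Big\|_{L^{p/2}}
\le C_{(p)}\Xi_p^2.
\end{equation}

\emph{Step 3: absorption.}
For a process $U$, put
\[
\cV(U)=\Big\|\Big(\sum_l|\Delta_lU|^2\Big)^{1/2}\Big\|_{L^p},\qquad
\cV_B(U)=\Big\|\Big(\sum_l|\Delta_lU|_B^2\Big)^{1/2}\Big\|_{L^p}.
\]
These are finite for $U=Z$ and $U=\sigma$. Take the norm $N^{-1/2}|\cdot|$ in \eqref{eq:split},
and let $N\to\infty$. By \eqref{eq:eps}, \eqref{eq:first} and the conditional law of large
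numbers in $L^{p/2}$, we obtain the first inequality in
\begin{equation}\label{eq:VZ}
\cV_B(Z)\le C_{(p)}\Xi_p+\bar L\,\cV_B(\sigma),\qquad
\cV(Z)\le C_{(p)}\Xi_p+\bar L\,\cV(\sigma)+C\,\cV_B(\sigma).
\end{equation}
The second follows from component $i_N$ of \eqref{eq:split}, because
$|(\widetilde P\mathsf s)^i|\le\bar L|\mathsf s^i|+CN^{-1/2}|\mathsf s|$.

Let $e_l=|\Delta_lX|+|\Delta_lY|+(\Delta_l\varrho)^{1/2}(1+|\Theta_{s_l}|)$. Lemma
\ref{lem:growth} gives $\sum_l\|e_l\|_{L^p}^2\le C_{(p)}\Xi_p^2$. By (H.\ref{H1}) and
(H.\ref{H2}),
\[
|\Delta_l\sigma|_B\le L_z|\Delta_lZ|_B+C|e_l|_B,\qquad
|\Delta_l\sigma|\le L_z|\Delta_lZ|+L|\Delta_lZ|_B+C(e_l+|e_l|_B).
\]
Consequently,
\begin{equation}\label{eq:Vs}
\cV_B(\sigma)\le C_{(p)}\Xi_p+L_z\cV_B(Z),\qquad
\cV(\sigma)\le C_{(p)}\Xi_p+L_z\cV(Z)+L\,\cV_B(Z).
\end{equation}
Since $\bar LL_z<1$, the first inequalities of \eqref{eq:VZ} and \eqref{eq:Vs} bound
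$\cV_B(Z)$ and $\cV_B(\sigma)$. The second ones then give $\cV(Z)\le C_{(p)}\Xi_p$.

\emph{Step 4: conclusion.}
Cover $[0,T]$ by $\lceil T/\delta\rceil$ such intervals, and let $\mathcal T$ now be the union
of the corresponding sets. It does not depend on $p$. At most $\lceil T/\delta\rceil$ increments
of a partition cross a junction, and \eqref{eq:growth} bounds each of them. So \eqref{eq:var}
holds for every finite increasing sequence in $\mathcal T$.

For $p=2$, this shows that $Z|_{\mathcal T}$ has one-sided limits in $L^2$ everywhere. For
$t\notin\mathcal T$, let $Z_t$ be the right limit, or the left limit if $t=T$. Fatou's lemma
extends \eqref{eq:var} to all partitions. The new process is adapted and is $L^2$-continuous off
a countable set, so it has a progressively measurable modification. This is the required version.

For $\vartheta\in(0,1)$, let $\pi_\vartheta$ be $\pi$ together with the points
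$s_l+\vartheta(s_{l+1}-s_l)$. The sum in \eqref{eq:goal} is at most
$|\pi|\int_0^1\sum_{\pi_\vartheta}|\Delta Z|^2d\vartheta$. Minkowski's inequality in $L^{p/2}$
and \eqref{eq:var} give \eqref{eq:goal}.
\end{proof}

The row structure in Proposition \ref{prop:key} cannot be replaced by a general
finite-dimensional estimate, because \eqref{eq:goal} has no dimension-free constant. To see
this, let $T=1$, and let $I$ range over the dyadic intervals of length $2^{-j}$, $0\le j<J$. Let
$\Psi_I$ be the primitive, vanishing at $0$, of the normalized Haar function of $I$. With a
scalar $B$, consider
\[
dX^I=\Psi_I(t)\,dB,\quad X_0^I=0,\qquad dY^I=Z^IdB,\quad Y^I_1=|X^I_1|.
\]
The terminal function and the decoupling field are $1$-Lipschitz. Bessel's inequality gives
$\sum_I|\Psi_I(t)-\Psi_I(s)|^2\le|t-s|$. So the hypotheses of Theorem \ref{thm:main} hold
uniformly in $J$.

For $I=[0,1]$, the process $Z^I_t=\Psi_I(t)\,\E_t\operatorname{sign}X^I_1$ is, on $[1/4,1/2]$, a
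smooth function of $(t,X^I_t)$ with positive space derivative. Its squared error in
\eqref{eq:goal}, for $p=2$ and the uniform partition of mesh $2^{-J}$, is therefore at least
$c2^{-J}$. By scaling, an interval of length $2^{-j}$ contributes at least $c2^{-j-J}$. The total
is at least $cJ2^{-J}=c|\pi|\log_2(1/|\pi|)$.

\appendix
\section{Proofs of Proposition \ref{prop:field} and Corollary \ref{cor:mono}}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:field}]
We argue backwards in steps of length $\delta_0$, starting from $v(T,\cdot)=g$. For $t>0$, every
square-integrable pair can be realized in law as a function of $W_t$. So the a priori estimate at
$T$, together with Remark \ref{rem:loc}, gives \eqref{eq:v1}--\eqref{eq:v2} for $g$.

Suppose that $v(t_1,\cdot)$ satisfies \eqref{eq:v1}--\eqref{eq:v2}, and that each
$\xi\in L^2(\mathcal F_{t_1})$ gives a unique solution on $[t_1,T]$, with
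$Y_{t_1}=v(t_1,\xi,\cL(\xi))$. Let $0\le t_1-t\le\delta_0$. Lemma \ref{lem:short} gives a unique
solution $\Theta^{t,\xi}$ on $[t,t_1]$ with terminal function $v(t_1,\cdot)$. Concatenation gives
unique solvability on $[t,T]$.

Let $t>0$ and $\mu\in\mathcal P_2(\R^n)$. Take $\xi\in L^2(\mathcal F_t)$ with law $\mu$,
depending only on $\omega^1$. The Picard iteration shows that the flow
$\cL(\Theta^{t,\xi}_s)$ depends only on $\mu$ and on the increments of $B$ after $t$. Freeze this
flow in the coefficients and in the terminal function. By Remark \ref{rem:loc} and Lemma
\ref{lem:short}, the resulting classical FBSDE can be solved from any $x$. Its initial value
$Y_t$ is deterministic; call it $v(t,x,\mu)$.

Apply Lemma \ref{lem:short} first to two optimally coupled initial laws, and then to the two
frozen equations. This shows that $v(t,\cdot)$ is Lipschitz, with a constant controlled by that
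of $v(t_1,\cdot)$. Comparison with the zero triple bounds $|v(t,0,\Dir_0)|$ in the same way.

By uniqueness, $Y^{t,\xi}_t=v(t,\xi,\cL(\xi))$ for simple $\xi$ depending only on $\omega^1$.
This extends to finite sums $\sum_j1_{A_j}\xi_j$ of such variables, where the
$A_j\in\sigma(B_s:s\le t)$ form a partition. By density it holds on all of
$L^2(\mathcal F_t)$. The a priori estimate now gives \eqref{eq:v2}, and Remark \ref{rem:loc}
gives \eqref{eq:v1}.

Since $\delta_0$ does not depend on $L_\mu$, finitely many steps reach time $0$. The
second-moment bound follows by comparing with the zero triple on each subinterval in turn.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
We reduce to Proposition \ref{prop:field} by a linear change of variables, a variant of Minty's
transformation for monotone operators. All norms are $L^2$-norms.

Take two solutions on $[t,T]$, and apply the hypotheses on $\Omega^1$ for each $\omega^0$.
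It\^o's formula gives
\[
\mathcal I:=\E\langle G\Delta X_t,\Delta Y_t\rangle
=\E\mathcal D_g+\E\int_t^T\mathcal D_s\,ds\ge0.
\]
In case (1), Gronwall's lemma gives
$\sup_s\|\Delta X_s\|^2\le C(\|\Delta X_t\|^2+\mathcal I)$. The standard BSDE estimate then gives
$\|\Delta Y_t\|^2\le C_1(\|\Delta X_t\|^2+\mathcal I)$, and we set $a=c/2$ and
$\epsilon=1/(2C_1)$. In case (2), the BSDE estimate gives $\|\Delta Y_t\|^2\le C_1\mathcal I$
directly, and we set $\epsilon=L_z^2+1$ and $a=\epsilon C_1$. In both cases,
\begin{equation}\label{eq:m1}
\|\Delta X_t\|^2+2a\mathcal I\ge2\epsilon\|\Delta Y_t\|^2.
\end{equation}
For random variables with $\Delta X=0$ and $\Delta Y=0$, we have
$\mathcal D=-\E\langle\Delta\sigma,G^*\Delta Z\rangle$. So in both cases such variables satisfy
\begin{equation}\label{eq:m2}
\|\Delta\sigma\|^2+2a\,\E\langle\Delta\sigma,G^*\Delta Z\rangle\le\epsilon\|\Delta Z\|^2.
\end{equation}

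Put $\Pi=(\epsilon I+a^2GG^*)^{1/2}$ and
$(\hat X,\hat Y,\hat Z)=(X+aG^*Y,\Pi Y,\Pi Z)$. The new drift, diffusion and driver are
$b-aG^*f$, $\sigma+aG^*Z$ and $\Pi f$. They satisfy (H.\ref{H1}) in the new variables, and
\eqref{eq:m2} shows that we may take $\hat L_z=1$. By \eqref{eq:m1},
\[
\|\Delta\hat X_t\|^2\ge\|\Delta\hat Y_t\|^2+\epsilon\|\Delta Y_t\|^2
\ge(1+\epsilon\|\Pi\|_{\op}^{-2})\|\Delta\hat Y_t\|^2.
\]
So the a priori estimate holds with a constant $\hat L_v<1$.

It remains to transform the terminal condition. The map $\xi\mapsto\xi+aG^*g(\xi,\Pb_\xi)$ is
Lipschitz and strongly monotone on $L^2$, so it has a Lipschitz inverse. By Remark
\ref{rem:loc}, the same holds for $x\mapsto x+aG^*g(x,\mu)$. The inverse $\iota(\cdot,\mu)$ of
the latter is also Lipschitz in $\mu$.

If the preimage of $\hat\xi$ has law $\mu$, then it equals $\iota(\hat\xi,\mu)$. The same formula
gives the preimage of every variable with the law of $\hat\xi$. Hence
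$\mu=\Psi(\Pb_{\hat\xi})$ for a $\cW_2$-Lipschitz map $\Psi$. The terminal condition is
therefore equivalent to $\hat Y_T=\hat g(\hat X_T,\cL(\hat X_T))$, where
$\hat g(x,\nu)=\Pi g(\iota(x,\Psi(\nu)),\Psi(\nu))$ is Lipschitz.

Proposition \ref{prop:field} and Theorem \ref{thm:main} now apply to the transformed system.
Unique solvability and the stated estimates are preserved by the inverse linear map.
\end{proof}

\end{document}
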